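\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\cl}{\textup{\textsf{cl}}}
\newcommand{\vex}{\breve{\cl}}
\newcommand{\cav}{\widehat{\cl}}
\newcommand{\conv}{\mathsf{conv}}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\Dw}{\Delta_\gamma^{\mathsf{worst}}}
\newcommand{\Dminimax}{\Delta_\theta^{\mathsf{minimax}}}
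\newcommand{\Dmaximin}{\Delta_\theta^{\mathsf{maximin}}}

\title{Stackelberg GAN Revisited: A Short Proof of the\\ Minimax Gap Bound via Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimax gap of a GAN in which $I$ generators play against one discriminator with $t$ parameters. Zhang, Xu, Jiao, Xie, Salakhutdinov and Xing proved that the generators contribute at most $(t+1)\Delta/I$ to this gap, where $\Delta$ measures the non-convexity of a single generator. Their argument passes through a perturbation function, an infimal convolution and the Shapley-Folkman lemma. We prove the same theorem, with the same hypotheses and the same constant, using none of these. The key step is to multiply $t+2$ convex weights by $I$ and round them down: the fractional parts add up to an integer below $t+2$, and this is the source of the factor $t+1$. A second short argument covers generators with different architectures.
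\end{abstract}

\section{Introduction}

A generative adversarial net (GAN)~\cite{goodfellow} is trained through a zero-sum game between a generator and a discriminator. The payoff is rarely convex-concave, so the value of the game may depend on who moves first. One remedy is to use several generators~\cite{arora}. Zhang et al.~\cite{zhang} analyzed the equally weighted version of this design, which they called \emph{Stackelberg GAN}. Their main theorem says that the generators' contribution to the minimax gap falls below $\epsilon$ once their number is of order $1/\epsilon$.

The proof in~\cite{zhang} treats the $I$ generators as $I$ unrelated non-convex sets and studies their Minkowski sum. In the model, however, all generators have the same payoff function and the same parameter space. Only the \emph{number} of generators assigned to each task matters, and these numbers can be written down explicitly. Our message is that \emph{the bound on the minimax gap is a bound on a rounding error.}

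\medskip
\noindent\textbf{Our Contributions.} We simplify the proof of Theorem 1 and Corollary 2 of~\cite{zhang}.
\begin{itemize}
\item
We prove the minimax gap bound in three short steps (see Theorem~\ref{thm:gap} and Corollary~\ref{cor:gap}). Two steps read off the minimax and maximin values from the conjugate function. The third takes integer parts.

\textit{Differences from prior work.} We use two textbook descriptions of the convex closure of a function, both of which~\cite{zhang} also uses. Rounding replaces all of the remaining machinery (see Table~\ref{table:tools}). In particular, we do not substitute a proof of the general Shapley-Folkman lemma for its citation: the argument involves only $t+2$ points, however large $I$ is.

\item
We prove the same bound when each generator has its own payoff function and parameter space (see Theorem~\ref{thm:hetero}). This goes beyond the formal model of~\cite{zhang}, but is suggested by their Remark 1. The proof applies the same two textbook facts to one auxiliary function.
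\end{itemize}

\begin{table}[ht]
\centering
\caption{Tools used to prove Theorem~\ref{thm:gap}.}
\label{table:tools}
\smallskip
\begin{tabular}{lcc}
\toprule
Tool & Zhang et al.~\cite{zhang} & This paper\\
\midrule
Convex closure as a biconjugate & \checkmark & \checkmark\\
Convex closure through $t+2$ points (Carath\'eodory) & \checkmark & \checkmark\\
Perturbation function and its duality lemma & \checkmark & --\\
Conjugate of a sum as an infimal convolution & \checkmark & --\\
Convex hull of a Minkowski sum & \checkmark & --\\
Shapley-Folkman lemma & \checkmark & --\\
Integer parts & -- & \checkmark\\
\bottomrule
\end{tabular}
\end{table}

\section{Stackelberg GAN}

This section fixes notation and recalls the model of~\cite{zhang}.

\medskip
\noindent\textbf{Notations.} Let $F:\R^n\to\R\cup\{+\infty\}$. Its domain $\dom F$ is the set where it is finite, and its conjugate is $F^*(\bv):=\sup_\bx\{\bv^T\bx-F(\bx)\}$. Taking the closed convex hull of the epigraph of $F$ gives the epigraph of the convex closure $\vex F$. The concave closure is $\cav F:=-\vex(-F)$. An infimum over the empty set is $+\infty$.

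\subsection{Model Setup}

\noindent\textbf{Preliminaries.} A generator with parameter $\gamma\in\R^g$ and a discriminator with parameter $\theta\in\R^t$ produce a payoff $\phi(\gamma;\theta)$. For a GAN this is
\[
\phi(\gamma;\theta)=\bbE_{\bx\sim\cP_d}f(D_\theta(\bx))+\bbE_{\bz\sim\cP_z}f(1-D_\theta(G_\gamma(\bz))),
\]
with data distribution $\cP_d$, noise distribution $\cP_z$ and a concave increasing $f$. The form plays no role below, and $\phi$ may be any real-valued function. (The value $-\infty$ is also allowed if $\phi$ is bounded above, as it is for $f=\log$.)

\medskip
\noindent\textbf{Stackelberg GAN.} With $I$ generators, the total payoff is $\Phi(\gamma_1,\dots,\gamma_I;\theta):=\sum_{i=1}^I\phi(\gamma_i;\theta)$. The two orders of play give the values
\[
w^*:=\inf_{\gamma_1,\dots,\gamma_I\in\R^g}\ \sup_{\theta\in\R^t}\frac1I\Phi(\gamma_1,\dots,\gamma_I;\theta),
\qquad
q^*:=\sup_{\theta\in\R^t}\ \inf_{\gamma_1,\dots,\gamma_I\in\R^g}\frac1I\Phi(\gamma_1,\dots,\gamma_I;\theta),
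\]
whose difference is the \emph{minimax gap}.

\section{Analysis of Stackelberg GAN}

We state the results here and relate them to earlier work. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Minimax Duality Gap}
\label{sec:gap}

The bound has one measure of non-convexity for each side of the game. For the discriminator, let $\cav\phi(\gamma;\cdot)$ be the concave closure of $\phi(\gamma;\cdot)$. Define $\widetilde\Phi$, $\widetilde w$ and $\widetilde q$ like $\Phi$, $w^*$ and $q^*$, with $\cav\phi$ in place of $\phi$, and set
\[
\Dminimax:=w^*-\widetilde w,\qquad \Dmaximin:=\widetilde q-q^*.
\]
For the generators, set
\[
h_i(\bu):=\inf_{\gamma_i\in\R^g}(-\phi(\gamma_i;\cdot))^*(\bu),\qquad
\Delta_\gamma^i:=\sup_{\bu\in\dom h_i}\{h_i(\bu)-\vex h_i(\bu)\},\qquad
\Dw:=\max_{i}\Delta_\gamma^i.
\]
As in~\cite{zhang}, continuity of $h_i$ means that it is a continuous real function on its domain, and the statement below presupposes that its terms make sense, i.e., that $\infty-\infty$ does not occur.

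\begin{theorem}[{\cite[Theorem 1]{zhang}}]
\label{thm:gap}
Let each $h_i$ be continuous, with compact convex domain. If $\epsilon>0$ and $I>\frac{t+1}{\epsilon}\Dw$, then
\[
0\le w^*-q^*\le\Dminimax+\Dmaximin+\epsilon.
\]
\end{theorem}

\begin{remark}
The idea of the proof is as follows. By their definition, the $h_i$ are all one function $h$. The value $\widetilde q$ is the least \emph{weighted} average of $h$ over $t+2$ points with barycenter $\0$. The value $\widetilde w$ is at most any \emph{uniform} average of $h$ over $I$ points with barycenter $\0$. To turn the first kind of average into the second, give $\lfloor Ia\rfloor$ generators to a point of weight $a$. At most $t+1$ generators remain. They all go to the barycenter of the unused weight, at an extra cost of at most $\Dw$ each.
\end{remark}

\begin{corollary}[{\cite[Corollary 2]{zhang}}]
\label{cor:gap}
If, in addition to the hypotheses of Theorem~\ref{thm:gap}, every $\phi(\gamma;\cdot)$ is closed and concave, then $0\le w^*-q^*\le\epsilon$.
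\end{corollary}

\subsection{Generators with Different Architectures}

Now let generator $i$ have its own nonempty parameter set $\Gamma_i$ and its own payoff $\phi_i$. All the definitions above keep their meaning if $\phi(\gamma_i;\theta)$ is replaced by $\phi_i(\gamma_i;\theta)$ and $\gamma_i$ ranges over $\Gamma_i$. The functions $h_i$ may then differ.

\begin{theorem}
\label{thm:hetero}
Theorem~\ref{thm:gap} and Corollary~\ref{cor:gap} remain true for the payoff $\sum_{i=1}^I\phi_i(\gamma_i;\theta)$, $\gamma_i\in\Gamma_i$.
\end{theorem}

\noindent\textbf{Related Work.} The closest work is~\cite{zhang}, to which we owe both the theorem and the idea of passing to the functions $h_i$. That paper reduces the game to a separable problem with $t$ linear constraints. It then bounds the duality gap with the Shapley-Folkman lemma~\cite{starr}, in the manner of Aubin and Ekeland~\cite{aubin}. We know of no other proof of Theorem~\ref{thm:gap} itself, but the separable problem has several treatments. A concise one is given in~\cite[Section 2]{dubois}. It combines strong duality for the convexified problem with the short proof of the Shapley-Folkman lemma by the conic Carath\'eodory theorem~\cite{zhou}. Udell and Boyd~\cite{udell} use extreme points of the convexified solution set, and obtain the constant $t$ in place of $t+1$. Bi and Tang~\cite{bi} refine the lemma through linear programming, and Dey and Xu~\cite{dey} prove it through faces of pointed convex hulls. Each of these routes selects a sparse or extreme solution of a system that couples all $I$ summands. The proof of Theorem~\ref{thm:gap} has no such step.

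The elementary devices that we use are not new. Rounding weights to multiples of $1/I$ is classical, for instance in experimental design~\cite{pukelsheim}. Geometrically, our rounding step amounts to the identity
\[
k\,\conv(A)=n\,\conv(A)+\underbrace{A+\dots+A}_{k-n},\qquad A\subseteq\R^n,\quad k>n,
\]
for the graph of $h$. The case $k=n+1$ is Schneider's bound on his non-convexity index~\cite{schneider}, and the survey~\cite[Section 2.1]{fradelizi} derives the general case from the Shapley-Folkman lemma. In Theorem~\ref{thm:hetero} we label the summands by unit vectors, which is the standard lifting used to prove that lemma~\cite{zhou,fradelizi}. Our contribution is to observe that rounding suffices for Theorem~\ref{thm:gap}, and to shorten the duality argument around it. For Theorem~\ref{thm:hetero}, lifting \emph{before} dualizing lets one convex closure supply both the dual bound and the count.

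\section{Conclusions}

We have reproved the minimax gap bound for Stackelberg GAN with its original hypotheses and constant. Both factors in the bound have a plain meaning: $1/I$ is the weight of one generator, and $t+1$ bounds the number of generators left over when $t+2$ weights are rounded down. The bound also holds for generators with different architectures.

\newpage
\appendix

\section{Proofs of Main Results}
\label{app:proofs}

\subsection{Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor:gap}: Minimax Duality Gap}

\noindent\textbf{Theorem~\ref{thm:gap} (restated).}
\emph{Let each $h_i$ be continuous, with compact convex domain. If $\epsilon>0$ and $I>\frac{t+1}{\epsilon}\Dw$, then $0\le w^*-q^*\le\Dminimax+\Dmaximin+\epsilon$.}

\begin{proof}
The lower bound is the inequality $\sup\inf\le\inf\sup$. Since $w^*-q^*=\Dminimax+\Dmaximin+(\widetilde w-\widetilde q)$, the upper bound follows from\footnote{We prove \eqref{eq:goal} without assuming that $\widetilde w$ or $\widetilde q$ is finite. Together with $\widetilde q\le\widetilde w$, it shows that they are both finite or both the same infinity. In the latter case $\Dminimax+\Dmaximin$ is undefined.}
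\begin{equation}
\label{eq:goal}
I\widetilde w\le I\widetilde q+(t+1)\Dw.
\end{equation}
Write $\psi_\gamma:=(-\phi(\gamma;\cdot))^*$, so that every $h_i$ equals $h:=\inf_\gamma\psi_\gamma$. By the biconjugate formula (Lemma~\ref{lem:affine}),
\begin{equation}
\label{eq:envelope}
\cav\phi(\gamma;\theta)=\inf_{\bu\in\R^t}\{\psi_\gamma(\bu)-\bu^T\theta\}.
\end{equation}

\smallskip
\noindent\emph{Step 1: the minimax value.} Let $\bu_1,\dots,\bu_I\in\dom h$ have sum $\0$. Use $\bu=\bu_i$ in \eqref{eq:envelope} for generator $i$ and add. The linear terms cancel, leaving $\widetilde\Phi(\gamma_1,\dots,\gamma_I;\theta)\le\sum_i\psi_{\gamma_i}(\bu_i)$ for all $\theta$. Taking the supremum over $\theta$ and then the infimum over the $\gamma_i$ gives
\begin{equation}
\label{eq:minimax}
I\widetilde w\le\sum_{i=1}^I h(\bu_i).
\end{equation}

\smallskip
\noindent\emph{Step 2: the maximin value.} By \eqref{eq:envelope}, $\inf_\gamma\cav\phi(\gamma;\theta)=\inf_\bu\{h(\bu)-\bu^T\theta\}=-h^*(\theta)$. For fixed $\theta$ the generators minimize separately, so
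\begin{equation}
\label{eq:maximin}
\widetilde q=\sup_\theta\{-h^*(\theta)\}=\vex h(\0)=\inf\sum_{j=1}^{t+2}a^jh(\bu^j)
\qquad\text{(by Lemmas~\ref{lem:affine} and~\ref{lem:points})},
\end{equation}
where the infimum is over all convex combinations $\sum_{j=1}^{t+2}a^j\bu^j=\0$ of points of $\dom h$.

\smallskip
\noindent\emph{Step 3: rounding.} Take any such combination. Let $n^j:=\lfloor Ia^j\rfloor$ and $b^j:=Ia^j-n^j\in[0,1)$. The number
\[
r:=I-\sum_{j=1}^{t+2}n^j=\sum_{j=1}^{t+2}b^j
\]
is an integer in $[0,t+2)$, so $r\le t+1$. If $r>0$, let $\bv:=\sum_j(b^j/r)\bu^j$, which lies in the convex set $\dom h$. Since $h(\bv)\le\vex h(\bv)+\Dw$ and $\vex h$ is a convex minorant of $h$,
\begin{equation}
\label{eq:leftover}
r\,h(\bv)\le\sum_jb^jh(\bu^j)+r\Dw.
\end{equation}
If $r=0$, all $b^j$ vanish and \eqref{eq:leftover} holds with $\bv:=\bu^1$. Now list $n^j$ copies of each $\bu^j$ and $r$ copies of $\bv$. These are $I$ points of $\dom h$ with sum $\sum_j(n^j+b^j)\bu^j=\0$. Hence
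\begin{align*}
I\widetilde w&\le\sum_jn^jh(\bu^j)+r\,h(\bv)&&\text{(by Eqn.~\eqref{eq:minimax})}\\
&\le I\sum_ja^jh(\bu^j)+(t+1)\Dw&&\text{(by Eqn.~\eqref{eq:leftover} and $r\le t+1$)}.
\end{align*}
By \eqref{eq:maximin}, taking the infimum over all combinations gives \eqref{eq:goal}.
\end{proof}

\noindent\textbf{Corollary~\ref{cor:gap} (restated).}
\emph{If, in addition to the hypotheses of Theorem~\ref{thm:gap}, every $\phi(\gamma;\cdot)$ is closed and concave, then $0\le w^*-q^*\le\epsilon$.}

\begin{proof}
A closed concave function is its own concave closure, so $\widetilde w=w^*$ and $\widetilde q=q^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hetero}: Generators with Different Architectures}

\noindent\textbf{Theorem~\ref{thm:hetero} (restated).}
\emph{Theorem~\ref{thm:gap} and Corollary~\ref{cor:gap} remain true for the payoff $\sum_{i=1}^I\phi_i(\gamma_i;\theta)$, $\gamma_i\in\Gamma_i$.}

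\begin{proof}
Both statements again follow from \eqref{eq:goal}. Applying \eqref{eq:envelope} to each $\phi_i$, as in Steps 1 and 2, gives
\begin{equation}
\label{eq:values}
I\widetilde w\le\sum_ih_i(\bu_i)\quad\text{whenever }\sum_i\bu_i=\0,
\qquad\text{and}\qquad
I\widetilde q=\sup_\theta\Big\{-\sum_ih_i^*(\theta)\Big\}.
\end{equation}
Let $\be_1,\dots,\be_{I-1}$ be the standard basis of $\R^{I-1}$, let $\be_I:=\0$, and let $\bar\be:=\frac1I\sum_i\be_i$. Define $H$ on $\R^t\times\R^{I-1}$ by $H(\bu,\be_i):=h_i(\bu)$, and $H:=+\infty$ elsewhere. Its domain is a disjoint union of $I$ compact sets, and $H$ is continuous on it.

Any affine minorant of $H$ has the form $(\bu,\bs)\mapsto\theta^T\bu+\lambda(\bs)$, with $\lambda$ affine and $\lambda(\be_i)\le-h_i^*(\theta)$ for all $i$. By \eqref{eq:values}, its value at $(\0,\bar\be)$ is $\frac1I\sum_i\lambda(\be_i)\le\widetilde q$. Therefore
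\begin{equation}
\label{eq:lift}
\widetilde q\ge\vex H(\0,\bar\be)=\inf\sum_{j=1}^{t+I+1}a^jh_{i(j)}(\bu^j)
\qquad\text{(by Lemmas~\ref{lem:affine} and~\ref{lem:points})},
\end{equation}
where the infimum is over all convex combinations $\sum_{j=1}^{t+I+1}a^j(\bu^j,\be_{i(j)})=(\0,\bar\be)$ of points of $\dom H$.

Take any such combination and let $J_i:=\{j:i(j)=i\}$. The last $I-1$ coordinates show that $\sum_{j\in J_i}Ia^j=1$ for $i<I$, and hence also for $i=I$. So every $J_i$ is nonempty, and the points $\bu_i:=\sum_{j\in J_i}Ia^j\bu^j\in\dom h_i$ have sum $\0$. Moreover,
\[
h_i(\bu_i)\le\sum_{j\in J_i}Ia^jh_i(\bu^j)+(|J_i|-1)\Dw.
\]
Indeed, this is an equality if $|J_i|=1$, and otherwise it follows from the definition of $\Dw$, as \eqref{eq:leftover} did. Since $\sum_i(|J_i|-1)=t+1$, summing over $i$ and using \eqref{eq:values} gives
\[
I\widetilde w\le I\sum_ja^jh_{i(j)}(\bu^j)+(t+1)\Dw.
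\]
By \eqref{eq:lift}, taking the infimum over all combinations gives \eqref{eq:goal}.
\end{proof}

\section{Useful Lemmas}

Both lemmas are textbook descriptions of the convex closure of a single function $F:\R^n\to\R\cup\{+\infty\}$.

\begin{lemma}[{Biconjugate formula, \cite[Corollary 12.1.1 and Theorem 12.2]{rockafellar}}]
\label{lem:affine}
If $F$ is real-valued or bounded below, then $\vex F$ is the supremum of the affine minorants of $F$. Equivalently,
\[
\vex F(\bx)=\sup_{\bv\in\R^n}\{\bv^T\bx-F^*(\bv)\}.
\]
(If a real-valued $F$ has no affine minorant, both sides are identically $-\infty$.)
\end{lemma}

For $F=h_i$, the next formula is the one by which~\cite[Section 3.1]{zhang} introduces $\vex h_i$. We include the check that it agrees with the definition by epigraphs.

\begin{lemma}
\label{lem:points}
If $\dom F$ is compact and $F$ is continuous on it, then
\[
\vex F(\bx)=\inf\Big\{\sum_{j=1}^{n+2}a^jF(\bx^j)\ :\ \bx^j\in\dom F,\ \ a^j\ge0,\ \ \sum_{j=1}^{n+2}a^j=1,\ \ \sum_{j=1}^{n+2}a^j\bx^j=\bx\Big\}.
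\]
\end{lemma}

\begin{proof}
The graph $S\subseteq\R^{n+1}$ of $F$ over its domain is compact. By Carath\'eodory's theorem~\cite[Theorem 17.1]{rockafellar}, $\conv(S)$ consists of the convex combinations of $n+2$ points of $S$, so it is compact too. The convex hull of the epigraph of $F$ is $\conv(S)+(\{\0\}\times[0,\infty))$. As the sum of a compact set and a closed set, it is closed, and so it is the epigraph of $\vex F$. The formula computes the least height of this set above $\bx$.
\end{proof}

\end{document}
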